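# The Deterioration of the Iteration Matrix in a Class of Double-rank Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

This paper determines how ill-conditioned the iteration matrices of Broyden's class can become when line searches are exact and the function is uniformly convex. The initial matrix is the unit matrix. If the Hessian is everywhere within $\sigma\le 1/100$ of the unit matrix then, for the DFP method, the BFGS method and all methods between them, the $i$th matrix and its inverse have norms at most $1+O(\sigma i^{1/3}+\sigma^3i)$ in any dimension. An example in four variables, smooth except at its minimum, attains both orders for all large $i$ and for every choice of parameters that preserves positive definiteness. If the eigenvalues of the Hessian may range over $[1/k,k]$, with $k\ge24$ and at least three variables, the worst norm of the inverse has order $ki$ for BFGS and $k^3i$ for DFP. For the matrix itself these orders are exchanged.

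## 1. Introduction

THE BFGS method owes its origin in part to a question about singular matrices. Bard (1968) had found that the iteration matrix $H_i$ of the DFP method could become singular, and Pearson (1968) that it sometimes paid to reset it. Broyden (1970a) analysed a one-parameter class containing that method. His Theorem 9 shows that, for a quadratic function, the parameters affect $H_i$ only through one term of rank one. He conjectured that on strongly non-quadratic functions the DFP matrices are especially liable to approach singularity, and that a lost component might not be restored promptly. He proposed choosing the parameter with conditioning in mind, and the value he selected gives the BFGS method (Broyden, 1970b).

For quadratic functions a good initial matrix stays good under the DFP and BFGS updates and all those between them (Fletcher, 1970). For general functions Dixon (1972) proved that, with exact line searches, the parameters do not affect the iterates. Powell (1971) proved convergence for uniformly convex functions. If the Hessian also satisfies a Lipschitz condition the matrices are bounded along each run (see Powell, 1971; Broyden, Dennis & Moré, 1973; Ge & Powell, 1983), but the bounds involve the Lipschitz constant and the starting point. Without that condition, trace estimates allow growth proportional to $i$. When the Hessian is within $\sigma$ of $H_1=I$, the function of Byrd & Nocedal (1989) gives the bound $1+O(\sigma i^{1/2}+\sigma^2i)$ for the inverse of the BFGS matrix. Global rates such as those of Jin, Jiang & Mokhtari (2024) rest on averages over many steps and need no bound on the individual condition numbers.

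The closest negative result known to us is that of Liu, Wang, Wen, Zhang & Yuan (2026), who show that the DFP method with inexact (Wolfe) line searches can fail although the Hessian is close to the unit matrix. We know of no earlier example in which the matrices of the whole class degenerate on a nearly quadratic function with exact line searches.

In this paper we construct such an example and show that its rate of deterioration is the worst possible. Line searches are exact throughout. For $\sigma\le1/100$ and at least four variables, the true order of growth of both $\|H_i\|$ and $\|H_i^{-1}\|$ is $\sigma i^{1/3}+\sigma^3i$. The upper bound holds for the methods between DFP and BFGS (Theorem 1), and the lower bound for every choice of parameters that keeps the matrices positive definite (Theorem 2). We deduce the order of the least progress that a single step can make (Theorem 3). We finally compare DFP with BFGS, and establish precise forms of both parts of Broyden's conjecture (Theorems 4 and 5).

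## 2. Basic Theory

Norms are Euclidean or spectral, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants implied by $O$ are absolute unless otherwise stated. We always assume $0<\sigma\le1/100$, and we put

$$\omega_i=\sigma i^{1/3}+\sigma^3i. \tag{2.1}$$

For $0<m<L$ let $\mathcal F(m,L)$ be the class of continuously differentiable functions $F$ of $n$ variables for which $F(x)-\frac12m\|x\|^2$ and $\frac12L\|x\|^2-F(x)$ are convex. For twice differentiable $F$ this says that the eigenvalues of the Hessian lie in $[m,L]$. Write $\mathcal F_\sigma=\mathcal F(1-\sigma,1+\sigma)$.

Let $f_i$ be the gradient of $F$ at $x_i$, and put

$$s_i=x_{i+1}-x_i,\qquad y_i=f_{i+1}-f_i,\qquad E_i=F(x_i)-\min F.$$

We shall use the standard inequalities

$$m\|s_i\|^2\le s_i^Ty_i,\qquad \|y_i\|^2\le Ls_i^Ty_i,\qquad 2mE_i\le\|f_i\|^2\le2LE_i, \tag{2.2}$$

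and the fact that $\|y_i-s_i\|\le\sigma\|s_i\|$ when $F\in\mathcal F_\sigma$.

In Broyden's class $x_{i+1}$ minimizes $F$ on the line through $x_i$ in the direction $-H_if_i$, and

$$H_{i+1}=H_i-\frac{H_iy_iy_i^TH_i}{y_i^TH_iy_i}+\frac{s_is_i^T}{s_i^Ty_i}+\beta_i(s_i^Ty_i)(y_i^TH_iy_i)d_id_i^T,\qquad d_i=\frac{s_i}{s_i^Ty_i}-\frac{H_iy_i}{y_i^TH_iy_i}. \tag{2.3}$$

Statements about $H_i$ refer to indices for which $f_i\neq0$. The algorithm is invariant under linear changes of variable, so we take $H_1=I$ throughout. For a quadratic function, membership of $\mathcal F_\sigma$ is then the hypothesis of Theorem 8 of Broyden (1970a).

The choices $\beta_i=0$ and $\beta_i=1/s_i^Ty_i$ give the DFP and BFGS matrices, which we denote by $H_i^D$ and $H_i^B$. We call a choice of parameters *admissible* if every $H_i$ is positive definite, as is the case when every $\beta_i\ge0$. We call it *convex* if $0\le\beta_i\le1/s_i^Ty_i$ for every $i$.

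The exact line search and the equation $H_{i+1}y_i=s_i$ give

$$s_i^Tf_{i+1}=0,\qquad y_i^Ts_{i+1}=0. \tag{2.4}$$

With exact line searches the standard inverse form of (2.3) reads

$$H_{i+1}^{-1}=H_i^{-1}-\frac{f_if_i^T}{f_i^TH_if_i}+\frac{y_iy_i^T}{s_i^Ty_i}+\phi_i\frac{f_{i+1}f_{i+1}^T}{f_i^TH_if_i}. \tag{2.5}$$

Here the scalar $\phi_i$ is $0$ for BFGS, is $1$ for DFP, and lies in $[0,1]$ for a convex choice. The following lemma is essentially due to Dixon (1972).

LEMMA 1. *All admissible choices generate the same points, and $H_i-H_i^B$ is a multiple of $s_is_i^T$. For a convex choice $H_i^D\preceq H_i\preceq H_i^B$. Moreover*

$$(H_i^D)^{-1}=(H_i^B)^{-1}+f_if_i^T\sum_{j<i}\frac1{f_j^TH_j^Bf_j}. \tag{2.6}$$

*Proof.* Assume that the points agree up to $x_i$ and that $H_i^{-1}=(H_i^B)^{-1}+\tau_if_if_i^T$, as is true for $i=1$ with $\tau_1=0$. By the Sherman–Morrison formula $H_if_i$ is parallel to $H_i^Bf_i$, so the next points agree. The same formula shows that $H_i-H_i^B$ is a multiple of $s_is_i^T$ and that

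$$1/f_i^TH_if_i=\tau_i+1/f_i^TH_i^Bf_i.$$

The sum of the first three terms on the right of (2.5) is therefore independent of $\tau_i$. The assumption thus holds for $i+1$, with $\tau_{i+1}=\phi_i(\tau_i+1/f_i^TH_i^Bf_i)$. This recurrence gives (2.6), and shows that for a convex choice $\tau_i$ lies between zero and its DFP value, proving the lemma.

Put $\Pi_i=I-y_is_i^T/s_i^Ty_i$. The product form of the BFGS update is

$$x^TH_{i+1}^Bx=(\Pi_ix)^TH_i(\Pi_ix)+(s_i^Tx)^2/s_i^Ty_i, \tag{2.7}$$

with $H_i=H_i^B$. Since $\Pi_ix$ is orthogonal to $s_i$, Lemma 1 shows that (2.7) remains true for the $H_i$ of any admissible choice.

LEMMA 2. *If $F\in\mathcal F_\sigma$ then, for every admissible choice and for either sign,*

$$\|(H_{i+1}^B)^{\pm1}\|\le(1+5\sigma)\max\{1,\|H_i^{\pm1}\|\}. \tag{2.8}$$

*Proof.* Let $q=s_i/\|s_i\|$, $P=I-qq^T$ and $J=\Pi_i+qs_i^T/(s_i^Ty_i)^{1/2}$. Equation (2.7) becomes

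$$H_{i+1}^B=J^T(PH_iP+qq^T)J. \tag{2.9}$$

From $\|y_i-s_i\|\le\sigma\|s_i\|$ we obtain $\|J-I\|\le2\sigma$. The middle factor has one eigenvalue equal to unity, and its others lie between the extreme eigenvalues of $H_i$. The lemma follows since $(1-2\sigma)^{-2}\le1+5\sigma$.

We also need bounds on the progress of one step. Let $\alpha_i$ be the angle between $s_i$ and $-f_i$. For $F\in\mathcal F_\sigma$,

$$E_i-E_{i+1}\ge\tfrac12E_i\cos^2\alpha_i,\qquad E_{i+1}\le2(\sin\alpha_i+\sigma)^2E_i. \tag{2.10}$$

The first follows from (2.2), because the line search reduces $F$ by at least $\|f_i\|^2\cos^2\alpha_i/(2+2\sigma)$. For the second, $f_{i+1}$ is the sum of the components of $f_i$ and $y_i$ orthogonal to $s_i$. The component of $y_i$ along $s_i$ has length at most $\|f_i\|$, and the angle between $y_i$ and $s_i$ has sine at most $\sigma$. Hence $\|f_{i+1}\|\le(\sin\alpha_i+1.01\sigma)\|f_i\|$, and (2.2) applies again.

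## 3. Preliminary Analysis

We treat two sequences of matrices together.

*Case B.* $G_j=(H_j^B)^{-1}$, $a_j=s_j$, $b_j=y_j$.

*Case D.* $G_j=H_j^D$, $a_j=y_j$, $b_j=s_j$.

In either case define

$$q_j=\frac{a_j}{\|a_j\|},\qquad u_j=\frac{G_ja_j}{(a_j^TG_ja_j)^{1/2}},\qquad v_j=\frac{b_j}{(a_j^Tb_j)^{1/2}}. \tag{3.1}$$

Then $G_1=I$, $G_{j+1}a_j=b_j$, and

$$G_j=Z_j+u_ju_j^T,\qquad G_{j+1}=Z_j+v_jv_j^T, \tag{3.2}$$

where $Z_j$ is positive semidefinite with null space spanned by $q_j$. We compare both matrices with $Z_j+q_jq_j^T$.

LEMMA 3. *Let $Z$ be positive semidefinite with null space spanned by the unit vector $q$, and let $q^Tx>0$. There is a set $\Omega\subset(0,\infty)$ such that*

$$\operatorname{tr}\xi(Z+xx^T)-\operatorname{tr}\xi(Z+qq^T)=\int_\Omega|\xi'(\lambda)|\,d\lambda \tag{3.3}$$

*for every continuously differentiable function $\xi$ that is non-increasing on $(0,1]$ and non-decreasing on $[1,\infty)$.*

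*Proof.* Let $\nu(\lambda)$ be the number of eigenvalues of $Z+xx^T$ exceeding $\lambda$, less the corresponding number for $Z+qq^T$. The left side of (3.3) equals $\int_0^\infty\xi'\nu\,d\lambda$. By interlacing, adding $xx^T$ to $Z$ raises the count by zero or one. Adding $qq^T$ raises it by one for $0<\lambda<1$ and by zero for $\lambda>1$. Thus $\nu$ takes values in $\{-1,0\}$ below unity and in $\{0,1\}$ above it, and we may take $\Omega=\{\lambda:\nu(\lambda)\ne0\}$.

We first apply this to the function $\psi(\lambda)=\lambda-1-\log\lambda$ of Byrd & Nocedal (1989). Since $\det(Z+xx^T)=(q^Tx)^2\det(Z+qq^T)$, the value of (3.3) at step $j$ is then

$$\Theta_j(x)=\|x\|^2-1-2\log q_j^Tx=\|x-q_j\|^2+2\psi(q_j^Tx). \tag{3.4}$$

Put $\theta_j=\Theta_j(u_j)^{1/2}$, so that $\|u_j-q_j\|\le\theta_j$. Step $j$ changes $\operatorname{tr}\psi(G_j)$ by $\Theta_j(v_j)-\theta_j^2$. This trace starts at zero and is never negative, so

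$$\sum_{j\le i}\theta_j^2\le\sum_{j\le i}\Theta_j(v_j). \tag{3.5}$$

For the rest of this section let $F\in\mathcal F_\sigma$. Then

$$v_j=q_j+O(\sigma),\qquad G_{j+1}^{-1}v_j=q_j+O(\sigma),\qquad\Theta_j(v_j)=O(\sigma^2). \tag{3.6}$$

The trace of $\psi(G_j)$ may therefore rise by $O(\sigma^2)$ in a step. To gain a further factor $\sigma$ we use a function that vanishes to third order at unity. Define $\chi$ by $\chi(1)=0$ and

$$\chi'=\psi'\min\{1,|\psi'|\}\ \text{ in Case B},\qquad \chi'=(\max\{0,\psi'\})^2\ \text{ in Case D}. \tag{3.7}$$

Since $\psi'(\lambda)=1-1/\lambda$ is increasing and less than one, $\chi$ is convex and non-negative, and Lemma 3 applies to it. In both cases $|\chi'|\le\min\{|\psi'|,|\psi'|^2\}$, and in Case D also $|\chi'|\le1$. Integration gives

$$\chi(\lambda)\ge\tfrac1{12}\min\{(\lambda-1)^3,\lambda-1\},\qquad\lambda\ge1. \tag{3.8}$$

LEMMA 4. *If $F\in\mathcal F_\sigma$ and $f_{j+1}\ne0$ then, in both cases,*

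$$\operatorname{tr}\chi(G_{j+1})-\operatorname{tr}\chi(G_j)\le C\sigma(\sigma^2+\theta_j^2+\theta_{j+1}^2). \tag{3.9}$$

*In Case B, if $\theta_j\ge1/10$, the quantity $\theta_j^2/60$ may be subtracted from the right side.*

*Proof.* Denote the left side by $\Delta$. Apply Lemma 3 to $v_j$ and to $u_j$, and let $\Omega$ be the set belonging to $u_j$. Since $|\chi'|\le|\psi'|$, equation (3.6) gives

$$\Delta\le C\sigma^2-\int_\Omega|\chi'|,\qquad\text{where}\quad\int_\Omega|\psi'|=\theta_j^2. \tag{3.10}$$

This proves (3.9) whenever $\max\{\theta_j,\theta_{j+1}\}\ge\sigma^{1/2}$, and in particular when $\theta_j\ge1/10$. In Case B we have $|\chi'|\ge|\psi'|/30$ outside the interval $(30/31,30/29)$, and the integral of $|\psi'|$ over that interval is less than $1/400$. Hence $\int_\Omega|\chi'|\ge\theta_j^2/60$ when $\theta_j\ge1/10$, which proves the last assertion.

Suppose now that $\theta_j$ and $\theta_{j+1}$ are both less than $\sigma^{1/2}$. Let $w=u_{j+1}$ in Case B and $w=v_{j+1}$ in Case D. Then $\|w\|\ge9/10$, and $q_j^Tw=0$ by (2.4).

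The vector $u_j$ lies in the plane spanned by $v_j$ and $w$. In Case B this is the relation $f_j=f_{j+1}-y_j$. In Case D, $w$ is parallel to $H_{j+1}^Df_{j+1}=s_j+H_{j+1}^Df_j$. This is a combination of $u_j$ and $v_j$, by (3.2) and because $H_j^Df_j$ is parallel to $s_j$. It is not a multiple of $v_j$, since $q_j^Tv_j\neq0$.

We may thus write $z=u_j-v_j=\gamma_1v_j+\gamma_2w$. Since $\|z\|=O(\theta_j+\sigma)$, taking the inner product with $q_j$ shows that $\gamma_1=O(\theta_j+\sigma)$. It follows that $\gamma_2=O(\theta_j+\sigma)$ also.

Let $X=|\chi'(G_{j+1})|^{1/2}$. As $|\chi'|\le|\psi'|^2$, every vector $x$ satisfies

$$\|Xx\|\le\|x-G_{j+1}^{-1}x\|.$$

Hence $\|Xv_j\|=O(\sigma)$ by (3.6). Since $G_{j+1}^{-1}u_{j+1}=q_{j+1}/q_{j+1}^Tu_{j+1}$, we also have $\|Xu_{j+1}\|=O(\theta_{j+1})$. In Case D, where $\|X\|\le1$, this gives $\|Xv_{j+1}\|=O(\theta_{j+1}+\sigma)$. In both cases, therefore, $\|Xw\|=O(\theta_{j+1}+\sigma)$, and

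$$\|Xz\|\le C(\theta_j+\sigma)(\theta_{j+1}+\sigma). \tag{3.11}$$

In particular $\|Xz\|=O(\sigma)$.

Finally, the trace of a convex function of a symmetric matrix is a convex function of that matrix. Writing $Y=\chi'(G_{j+1})$, we obtain

$$\Delta\le\operatorname{tr}[Y(G_{j+1}-G_j)]=-2v_j^TYz-z^TYz\le2\|Xv_j\|\|Xz\|+\|Xz\|^2\le C\sigma\|Xz\|.$$

Inequality (3.9) now follows from (3.11), completing the proof.

## 4. Analysis of the Sequence $\{H_i\}$

Lemma 4 controls one end of the spectrum for BFGS and the other end for DFP. The relations of Section 2 transfer each bound to the other method.

THEOREM 1. *Let $F\in\mathcal F_\sigma$, in any number of variables. For every starting point and every convex choice of parameters,*

$$\max\{\|H_i\|,\|H_i^{-1}\|\}\le1+C(\sigma i^{1/3}+\sigma^3i). \tag{4.1}$$

*Proof.* By (3.5) and (3.6), $\sum_{j\le i}\theta_j^2\le C\sigma^2i$. Summing Lemma 4 over $j<i$ therefore gives $\operatorname{tr}\chi(G_i)\le C\sigma^3i$ in both cases. In Case B it also gives

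$$\sum_{j<i,\ \theta_j\ge1/10}\theta_j^2\le C\sigma^3i. \tag{4.2}$$

By (3.8), $\|(H_i^B)^{-1}\|$ and $\|H_i^D\|$ are at most $1+C\omega_i$. Lemma 2, applied to $H_{i-1}^D$, gives the same bound for $\|H_i^B\|$.

By Lemma 1 it remains only to bound $(H_i^D)^{-1}$. We use the notation of Case B, in which $u_j=-f_j/(f_j^TH_j^Bf_j)^{1/2}$. The last term of (2.6) has norm

$$\sum_{j<i}\|u_j\|^2\frac{\|f_i\|^2}{\|f_j\|^2}\le2\sum_{j<i}\|u_j\|^2\frac{E_i}{E_j}. \tag{4.3}$$

If $\theta_j\ge1/10$ then $\|u_j\|\le11\theta_j$. Since $E_i\le E_j$, these terms contribute at most $C\sigma^3i$, by (4.2).

Call the other indices $j<i$ *regular*. For these $\|u_j\|^2\le2$. Now $\sin\alpha_j$ is the distance from $q_j$ to the line spanned by $u_j$, and this line contains $G_jq_j$. The bounds already proved for BFGS give $\|G_j-I\|\le C\omega_i$, so

$$\sin\alpha_j\le\min\{\theta_j,\|G_j-I\|\}\le\min\{1/10,C\omega_i\}.$$

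By (2.10), $E_{j+1}/E_j\le\min\{1/2,C\omega_i\}$ for regular $j$. If exactly $l$ regular indices lie strictly between a regular $j$ and $i$, it follows that $E_i/E_j\le2^{-l}C\omega_i$. The regular terms of (4.3) thus total at most $C\omega_i$, proving the theorem.

## 5. The Construction of Examples

We shall prescribe the points and gradients first and fit a function to them afterwards, as in Dai (2002) and Liu, Li & Wen (2026). If $f_{i+1}$ is negligible beside $f_i$, the BFGS update simply adds a multiple of $f_if_i^T$ to the inverse matrix. We first describe this limiting process, and then show that it can be followed by a true run.

*Definition 1*

A *scheme* of length $N\le\infty$, with bounds $m'$ and $L'$, consists of $N$ triples $(M_i,A_i,g_i)$. Here $M_i$ is positive definite with $M_1=I$, $A_i$ is symmetric with eigenvalues in $[m',L']$, and $g_i$ is a unit vector. With $h_i=A_i^{-1}g_i$, we require for $i<N$ that

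$$M_{i+1}-M_i\ \text{is a multiple of}\ g_ig_i^T,\qquad M_{i+1}h_i=g_i,\qquad g_{i+1}^Th_i=0. \tag{5.1}$$

LEMMA 5. *Let $n\ge2$, $0<m<m'\le L'<L$ and $0<\eta\le1/2$. There is a number $\rho\in(0,1)$, depending only on these quantities, with the following property. Take any scheme with bounds $m'$, $L'$ and any positive numbers $\rho_i$ with sum at most $\rho$, and put $r_1=1$, $r_{i+1}=\rho_ir_i$. Then there are $F\in\mathcal F(m,L)$, a starting point, and matrices $T_i$ with $\|T_i-I\|\le\eta$, such that for every index of the scheme*

$$f_i=r_iT_ig_i,\qquad(H_i^B)^{-1}=T_iM_iT_i^T. \tag{5.2}$$

*The function $F$ is infinitely differentiable except possibly at its minimum, the origin. If $N$ is finite, $F$ is infinitely differentiable everywhere and equals $\frac12x^TA_Nx$ on the set where $F(x)\le F(x_N)$.*

*Proof.* In this proof implied constants may depend on $n,m,m',L',L$, but not on the scheme. Define

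$$S_i=I-\rho_i\frac{g_{i+1}h_i^T}{g_i^Th_i},\qquad T_1=I,\qquad T_{i+1}=T_iS_i.$$

Then $T_i=I+O(\rho)$ uniformly in $i$. Define $f_i=r_iT_ig_i$ and, for $i<N$, $s_i=-r_iT_i^{-T}h_i$. Since $S_ig_{i+1}=g_{i+1}$ and $S_ig_i=g_i-\rho_ig_{i+1}$, we have

$$s_i^Tf_{i+1}=0,\qquad y_i=-r_iT_{i+1}g_i,\qquad s_i^Ty_i=r_i^2g_i^Th_i>0. \tag{5.3}$$

We check by induction that these vectors obey the BFGS equations. Assume the second equation of (5.2) for $i$. By (5.1), $M_i^{-1}g_i$ is a positive multiple of $h_i$, so $s_i$ is a positive multiple of $-H_i^Bf_i$. The matrix

$$Z=M_i-g_ig_i^T/g_i^TM_i^{-1}g_i$$

annihilates $h_i$, whence $S_iZS_i^T=Z$. Also $M_{i+1}-Z$ is a multiple of $g_ig_i^T$ which maps $h_i$ to $g_i$, so it equals $g_ig_i^T/g_i^Th_i$. Equations (2.5) and (5.3) now give

$$(H_{i+1}^B)^{-1}=T_iZT_i^T+T_{i+1}\frac{g_ig_i^T}{g_i^Th_i}T_{i+1}^T=T_{i+1}M_{i+1}T_{i+1}^T,$$

completing the induction.

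We next place the points. If $N$ is infinite put $x_i=-\sum_{j\ge i}s_j$. Otherwise put $x_N=A_N^{-1}f_N$ and $x_i=x_{i+1}-s_i$. In either event

$$x_i=r_i(h_i+O(\rho)),\qquad f_i-A_ix_i=O(\rho r_i). \tag{5.4}$$

For small $\rho$ we have $r_i/L<\|x_i\|<r_i/m$. Fix $R$ so large that $R>2L$ and $R>1/R+L^{1/2}m^{-3/2}$. The ball of radius $r_i/R$ about $x_i$ then lies in the shell $r_i/R<\|x\|<Rr_i$, and for small $\rho$ these shells are disjoint.

Define $A(t)=A_i$ for $|t-\log r_i|\le\log R$. Extend $A(t)$ as a constant above the first of these intervals and, if $N$ is finite, below the last. Across each gap join the two neighbouring values by convex combinations, using a fixed smooth step function rescaled to that gap. Every gap has length at least $\log(1/\rho)-2\log R$, so $A'$ and $A''$ tend uniformly to zero with $\rho$.

Let $\zeta$ be a fixed smooth function supported in the open unit ball, with $\zeta(0)=1$. Put $F(0)=0$ and

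$$F(x)=\tfrac12x^TA(\log\|x\|)x+\sum_i(f_i-A_ix_i)^T(x-x_i)\,\zeta\!\left(\frac{R(x-x_i)}{r_i}\right). \tag{5.5}$$

For $x\neq0$ the first term has Hessian $A(\log\|x\|)+O(\|A'\|+\|A''\|)$. The terms of the sum have disjoint supports, and their Hessians are $O(\rho)$ by (5.4). For small $\rho$ the eigenvalues of the Hessian of $F$ therefore lie in $[m,L]$ away from the origin. The gradient is $O(\|x\|)$, so $F$ is continuously differentiable at the origin, and $F\in\mathcal F(m,L)$ by continuity.

The gradient at $x_i$ is $f_i$. By (5.3) and strict convexity, $x_{i+1}$ is the result of the exact line search from $x_i$. This proves (5.2).

If $N$ is finite the last term of the sum vanishes, and $F=\frac12x^TA_Nx$ for $\|x\|\le Rr_N$. By the choice of $R$ this ball contains the ellipsoid $x^TA_Nx\le x_N^TA_Nx_N$ in its interior. By convexity that ellipsoid is the set where $F(x)\le F(x_N)$, completing the proof.

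We now describe the schemes to be used. Let $e_1,\dots,e_n$ be the coordinate vectors. An *idle step* leaves $M_i$ unchanged, has $A_i=I$, and has for $g_i$ a coordinate vector fixed by $M_i$.

Suppose that the current matrix $M$ is diagonal and fixes $e_1$ and $e_2$. A *direct cycle* operates on $W=M$, and an *inverse cycle* on $W=M^{-1}$. Choose $l\ge3$, suppose that the $l$th diagonal element $\mu$ of $W$ is at least one, and let $\varepsilon,\gamma>0$. The cycle on $e_l$ adds to $W$, in succession,

$$\varepsilon zz^T\ \ (z=e_1+\gamma e_l),\qquad\varepsilon zz^T\ \ (z=e_1-\gamma e_l),\qquad-2\varepsilon zz^T\ \ (z=e_1). \tag{5.6}$$

The only net effect is

$$\mu\longmapsto\mu+2\varepsilon\gamma^2. \tag{5.7}$$

Throughout the cycle $W\succeq\operatorname{diag}(1,\mu)$ on the invariant plane of $e_1$ and $e_l$.

For each change in (5.6), with $W$ denoting the matrix after that change, take $(g_i,h_i)$ proportional to $(z,W^{-1}z)$ in a direct cycle and to $(W^{-1}z,z)$ in an inverse cycle. The first two conditions of (5.1) then hold, by the Sherman–Morrison formula in the inverse case. Follow each change by an idle step along $e_2$, which secures the third condition. A cycle thus occupies six steps, and it remains in each application to find matrices $A_i$ with $A_ih_i=g_i$.

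The length of a scheme may be adjusted by prefixing any number of idle steps, alternately along $e_1$ and $e_2$ and ending with $e_2$.

THEOREM 2. *There are absolute constants $c>0$ and $i_0$ with the following property. For every $\sigma\le1/100$ and $n\ge4$ there are a function $F\in\mathcal F_\sigma$, infinitely differentiable away from its minimum, and a starting point, such that the algorithm does not terminate and, for every admissible choice of parameters,*

$$\min\{\|H_i\|,\|H_i^{-1}\|\}\ge1+c(\sigma i^{1/3}+\sigma^3i),\qquad i\ge i_0. \tag{5.8}$$

*For $n=3$ the bound can be obtained for either one of the two norms. If it is required only for a finite range of $i$, then $F$ may be taken infinitely differentiable everywhere.*

*Proof.* Use cycles with

$$\varepsilon=\sigma/8,\qquad\gamma=\frac{\varepsilon}{\varepsilon+\min\{\mu-1,1\}}. \tag{5.9}$$

Work in the plane of $e_1$ and $e_l$, and put $W_0=\operatorname{diag}(1,\mu)$. Each $z$ in (5.6) satisfies

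$$\|W_0^{-1}z-z\|\le\gamma(1-1/\mu)\le\varepsilon.$$

Since $\gamma\le1$, after each change $\|W-W_0\|\le2\varepsilon$ and $W\succeq W_0\succeq I$. Hence $\|W^{-1}z-z\|\le3\varepsilon\|z\|$, and in either kind of cycle $\|g_i-h_i\|\le4\varepsilon\|h_i\|$.

Take $A_i=I+(\|g_i-h_i\|/\|h_i\|)Q$, where $Q$ is a symmetric orthogonal matrix carrying the direction of $h_i$ to that of $g_i-h_i$ (and $A_i=I$ if $g_i=h_i$). Then $A_ih_i=g_i$, and we obtain a scheme with bounds $1\pm\sigma/2$.

Let $1+\delta_\nu$ be the value of $\mu$ after $\nu$ cycles on one coordinate, with $\delta_0=0$. Equations (5.7) and (5.9) give

$$\delta_{\nu+1}\ge\delta_\nu+\tfrac12\varepsilon^3,\qquad(\varepsilon+\delta_{\nu+1})^3\ge(\varepsilon+\delta_\nu)^3+6\varepsilon^3,$$

so that

$$\delta_\nu\ge\tfrac12\max\{\varepsilon^3\nu,\ \varepsilon\nu^{1/3}\}. \tag{5.10}$$

Now alternate direct cycles on $e_3$ with inverse cycles on $e_4$, without end. With $\nu=\lfloor i/12\rfloor$, both $M_{i+1}$ and its inverse have norm at least $1+\delta_\nu$. Apply Lemma 5 with $m=1-\sigma$, $L=1+\sigma$ and $\eta=\sigma$. Equation (5.2) and Lemma 2 give, for every admissible choice and either sign,

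$$\max\{1,\|H_i^{\pm1}\|\}\ge\frac{(1-\sigma)^2}{1+5\sigma}(1+\delta_\nu)\ge(1-7\sigma)(1+\delta_\nu).$$

By (5.10) there is an absolute $i_0$ such that $\delta_\nu\ge20\sigma$ and $\delta_\nu\ge c\omega_i$ for $i\ge i_0$. The right side is then at least $1+\delta_\nu/2$, which proves (5.8).

For $n=3$ use only direct cycles, or only inverse cycles, on $e_3$. For a finite range of $i$ truncate the scheme. The theorem follows.

In the four-variable example the condition number of $H_i$ is at least $c\sigma^6i^2$, even if the parameters are chosen with knowledge of the whole run.

No such example exists for $n=2$. There, for $i\ge2$, the line orthogonal to $s_i$ is spanned by $y_{i-1}$, and $y_{i-1}^TH_iy_{i-1}=y_{i-1}^Ts_{i-1}=(1+O(\sigma))\|y_{i-1}\|^2$. Equation (2.9) then gives $H_{i+1}^B=I+O(\sigma)$.

We show next that the deterioration can affect the iterates.

THEOREM 3. *For every $F\in\mathcal F_\sigma$, every starting point and every admissible choice,*

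$$(E_i-E_{i+1})/E_i\ge c(1+\sigma^3i)^{-2}. \tag{5.11}$$

*For each $i$ and each $n\ge4$ there are an infinitely differentiable $F\in\mathcal F_\sigma$ and a starting point for which the left side is at most $C(1+\sigma^3i)^{-2}$.*

*Proof.* By Lemma 1 it suffices to consider BFGS. For positive definite $H$,

$$(f^THf)^2\ge\frac{\|f\|^2}{\|H^{-1}\|}\cdot\frac{\|Hf\|^2}{\|H\|}.$$

Theorem 1 therefore gives $\cos^2\alpha_i\ge(1+C\omega_i)^{-2}$. Since $\omega_i\le1+2\sigma^3i$, inequality (5.11) follows from (2.10).

For the example take $N=i$ and $\nu=\lfloor(N-1)/12\rfloor$. Prefix idle steps to $\nu$ pairs of the cycles of Theorem 2 so as to reach

$$M_N=\operatorname{diag}(1,1,\mu,1/\mu,1,\dots,1),\qquad\mu=1+\delta_\nu\ge c(1+\sigma^3N).$$

Take $A_N=I$ and $g_N$ parallel to $\mu e_3+e_4$. The cosine of the angle between $g_N$ and $M_N^{-1}g_N$ is $2\mu/(\mu^2+1)$. Apply Lemma 5 as before. By (5.2), $H_N^Bf_N=r_NT_N^{-T}M_N^{-1}g_N$, and so $\cos\alpha_N\le C/\mu$. Since $F=\frac12\|x\|^2$ on the level set of $x_N$, the relative reduction at step $N$ is exactly $\cos^2\alpha_N$, proving the theorem.

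Had the matrix been reset to $I$ before this step, (2.10) would have given $E_{N+1}\le2\sigma^2E_N$.

## 6. Further Analysis of the DFP and BFGS Matrices

For nearly quadratic functions Theorems 1 and 2 give DFP and BFGS the same worst case. A difference appears when the Hessian is allowed to vary widely.

THEOREM 4. *Let $k\ge24$, $n\ge3$ and $i\ge8$. The suprema of the following norms, over all $F\in\mathcal F(1/k,k)$ and all starting points, lie between positive absolute multiples of the quantities shown.*

| | norm of $H_i^{-1}$ | norm of $H_i$ |
|---|---|---|
| BFGS | $ki$ | $k^3i$ |
| DFP | $k^3i$ | $ki$ |

*The lower bounds are attained by infinitely differentiable functions.*

*Proof.* We begin with the upper bounds. In both cases of Section 3, (2.2) gives $\|v_j\|^2\le k$, so $\|G_i\|\le ki$ by (3.2). Since $\|\Pi_j\|^2=\|s_j\|^2\|y_j\|^2/(s_j^Ty_j)^2\le k^2$, equation (2.7) applied to the DFP matrix gives $\|H_i^B\|\le Ck^3i$.

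In Case B, $(q_j^Tv_j)^2\ge1/k$, so $\Theta_j(v_j)\le2k$. By (3.5),

$$\sum_{j<i}\|u_j\|^2\le\sum_{j<i}(2+2\theta_j^2)\le Cki.$$

Also $\|f_i\|^2\le k^2\|f_j\|^2$ for $j<i$, by (2.2). The last term of (2.6), whose norm is the left side of (4.3), is therefore $O(k^3i)$. Hence $\|(H_i^D)^{-1}\|\le Ck^3i$.

For the lower bounds use cycles on $e_3$ with $\varepsilon=1$ and $\gamma^2=k/24$. After each change in (5.6) we have $W\succeq I$ and, by Cauchy's inequality,

$$z^TW^{-1}z\ge\frac{(z^Te_1)^2}{e_1^TWe_1}\ge\frac13.$$

In either kind of cycle, therefore, both $\|g_i\|^2/g_i^Th_i$ and $\|h_i\|^2/g_i^Th_i$ are at most $3(1+\gamma^2)\le k/4$. On the plane of $e_1$ and $e_3$ put

$$A_i=\frac{g_ig_i^T}{g_i^Th_i}+\lambda\left(I-\frac{h_ih_i^T}{\|h_i\|^2}\right),\qquad\lambda=\frac{\|g_i\|^2}{g_i^Th_i},$$

and let $A_i$ be the identity on the complement. Then $A_ih_i=g_i$. On the plane its trace is $2\lambda$ and its determinant is $\lambda g_i^Th_i/\|h_i\|^2$, so its eigenvalues lie in $[2/k,k/2]$.

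Given $N\ge7$, use $\nu=\lfloor(N-1)/6\rfloor$ cycles of one kind, preceded by idle steps. This makes $M_N$ or $M_N^{-1}$ equal to $I+(\mu-1)e_3e_3^T$, where

$$\mu=1+\nu k/12\ge ckN.$$

Take $g_N=e_3$ after direct cycles and $g_N=e_1$ after inverse cycles. Let $A_N$ have eigenvalues $2/k$ and $k/2$ on the plane of $e_1$ and $e_3$, and be the identity on the complement. Orient it so that the angle between $g_N$ and $A_Ng_N$ is greatest. The tangent of this angle is $(k/2-2/k)/2\ge k/5$. Consequently

$$z_0=g_N-A_Ng_N/g_N^TA_Ng_N$$

lies in that plane, is orthogonal to $g_N$, and has length at least $k/5$.

Apply Lemma 5 with $m=1/k$, $L=k$ and $\eta$ small. Since $g_N$ is an eigenvector of $M_N$, the step $s_N$ is parallel to $p=T_N^{-T}g_N$, and $y_N=A_Ns_N$. Thus

$$\frac{f_{N+1}}{r_N}=T_Ng_N-\frac{A_Np}{p^TA_Np},\qquad\Pi_Np=p-\frac{\|p\|^2A_Np}{p^TA_Np}.$$

Both vectors tend to $z_0$ as $\eta\to0$.

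After direct cycles, (5.2) gives $\|(H_N^B)^{-1}\|\ge\mu/4$ and $f_N^TH_N^Bf_N=r_N^2/\mu$. For small $\eta$, equation (2.6) then gives

$$\|(H_{N+1}^D)^{-1}\|\ge\mu\|f_{N+1}\|^2/r_N^2\ge\mu k^2/36.$$

After inverse cycles, the vector $x=T_Ne_3$ is orthogonal to $s_N$. Lemma 1 gives $x^TH_N^Dx=x^TH_N^Bx=\mu$, so $\|H_N^D\|\ge\mu/4$. In this case $z_0$ is parallel to $e_3$, and for small $\eta$ equation (2.7) gives

$$p^TH_{N+1}^Bp\ge\mu(e_3^TT_N^{-1}\Pi_Np)^2\ge\mu k^2/36,$$

where $\|p\|\le2$. Taking $N=i$ and $N=i-1$ yields the four lower bounds, completing the proof.

We turn finally to the restoration of a lost component. Here the two methods can differ even when the function is nearly quadratic.

THEOREM 5. *Let $\sigma\le1/100$, $n\ge3$ and $\delta>0$, and let $J$ be a positive integer. There are an infinitely differentiable $F\in\mathcal F_\sigma$ and a starting point such that, on $J$ consecutive iterations, $\|H_i^B-I\|\le\sigma$ while $H_i^D$ has an eigenvalue less than $\delta$.*

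*Proof.* Use direct cycles with the values (5.9) to reach $M_P=I+(\mu-1)e_3e_3^T$ at some index $P$. By (5.10), $\mu$ may be as large as we please. Take $g_P=e_3$, $A_P=I$ and $M_{P+1}=I$. Continue with idle steps, alternately along $e_1$ and $e_2$, to the length $N=P+J$.

Apply Lemma 5 with $m=1-\sigma$, $L=1+\sigma$ and $\eta=\sigma/4$. Its number $\rho$ does not depend on $\mu$. Choose $\rho_i=\rho/(2J)$ for $P\le i<N$, and let the earlier $\rho_i$ have sum at most $\rho/2$.

For $P<i\le N$ we have $H_i^B=(T_iT_i^T)^{-1}$, which is within $\sigma$ of $I$. On the other hand, by (2.6) and (5.2),

$$\|(H_i^D)^{-1}\|\ge\frac{\|f_i\|^2}{f_P^TH_P^Bf_P}\ge\frac\mu4\left(\frac\rho{2J}\right)^{2J}.$$

This exceeds $1/\delta$ when $\mu$ is large enough, and the theorem follows.

## 7. Conclusions

The iteration matrix can tend to singularity without rounding error, inexact line searches or a poor initial matrix. An arbitrarily small variation of the Hessian suffices, in as few as three variables. No admissible rule for the parameter prevents this, including the rule of minimizing the condition number that Broyden considered and set aside on grounds of cost. On $\mathcal F_\sigma$, in four or more variables, that rule cannot improve on the worst-case order of DFP or BFGS.

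Broyden's suspicion of the DFP method is nevertheless justified in two respects. When the Hessian has eigenvalues in $[1/k,k]$ with $k$ large, the worst approach to singularity is closer for DFP than for BFGS by a factor of order $k^2$, although BFGS loses the same factor at the other end of the spectrum. The DFP matrix can also remain nearly singular for any prescribed number of iterations after the BFGS matrix has recovered. Theorem 3 further shows that a reset can turn an almost useless step into a very good one.

These are worst-case statements in exact arithmetic. The gradients in our examples decrease very rapidly while the matrices deteriorate, and we do not claim that this mechanism accounts for the particular computations of Bard or Pearson. We have not determined the best constants, nor how the growth law changes when line searches are inexact.
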